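# Active Learning of Nondeterministic Finite State Machines under Local Fairness

Claude

*Autonomous unpublished manuscript*

We consider exact learning of an observable nondeterministic finite state machine (ONFSM) from a black box whose choices the Learner cannot control. The usual complete testing assumption requires that repeating a query reveals all of its responses, although there may be exponentially many. We show that a one-step version suffices. Suppose that every state/input pair draws its outputs from its own sequence, fixed in advance by an adversary, in which any $k$ consecutive entries contain all possible outputs. Then every ONFSM can be learned with equivalence queries in time $2^{O(k)}$ times a polynomial in the size of the machine, the length of the counterexamples, and the cost of reaching their transitions. No counterexample has to be reproduced. The time is also polynomial in $k$ if output counts in windows of length $L$ deviate from fixed shares by at most $kL^\theta$, for a fixed $\theta<1/2$. Assuming that RSA is hard to invert, these results are tight in three respects. The factor $2^{O(k)}$ cannot be lowered to $2^{o(k)}$, the threshold $1/2$ is exact, and learning is intractable for $k=6$ if the adversary may inspect the current run.

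## 1. Introduction

Angluin's algorithm $L^*$ [1] and its version for Mealy machines [2] infer a deterministic system in polynomial time. They decide whether two input sequences lead to the same state by trying the same continuations after both.

In a nondeterministic system, the Learner cannot choose the output part of a continuation. The extensions of $L^*$ to ONFSMs [3–5] therefore rely on the *complete testing assumption* [6], under which enough repetitions of an input sequence show every response. The number of repetitions is at least the number of responses, and this can be exponential even for a simple retry protocol.

Several ways around the assumption have been studied. Volpato and Tretmans [7] learn approximations of the system. Tappler et al. [8] treat the choices as random and prove convergence in the limit. Polynomial bounds for random choices assume that states can be distinguished by reasonably likely strings [9], and without such a condition the problem contains noisy parity [10]. Other work gives the Learner an oracle that continues any prescribed history [11].

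The closest work is that of Pacharoen et al. [4], who made the number $k$ of repetitions a parameter of the complexity. They point out two remaining difficulties: how to select $k$, and how to treat machines whose number of responses grows exponentially.

In this paper, we propose an algorithm $L^*_F$ that needs complete testing only for single steps. Its running time does not depend on the number of responses, or on how rarely the traces that distinguish two states occur. It does not need to know $k$ (Remark 13). We know of no earlier exact learning bound of this kind.

The main idea is that fairness reveals the identity of hidden states. If two paths lead to the same state/input pair, then executing it through one path removes an entry from the sequence seen through the other. Such a deletion is invisible in a sequence of independent coin tosses. We show that it can be detected in *every* fair sequence, even when the second path has to pass through the first.

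The deletion plays the role of the pebble of Bender et al. [12]. Our test is suggested by Ryll-Nardzewski's theorem [13] that a random sequence whose law is invariant under deletions is a mixture of i.i.d. sequences. The scheduler model and the potential argument in Lemma 7 follow the theory of rotor and stack walks [14]. Definition 5 adapts the incremental reachability of Lim and Auer [15].

Section 2 fixes the model. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 discusses the scope of the results.

## 2. Background

**Definition 1.** An NFSM is a tuple $M=(Q,I,O,\delta,q_0)$ with $\delta:Q\times I\to 2^{Q\times O}\setminus\{\emptyset\}$. It is *observable* if a state, an input, and an output determine at most one next state. Its language $\mathscr L(M)$ is the set of input/output sequences, or *traces*, possible from $q_0$.

Throughout, $M$ is an unknown ONFSM with $n$ states. The Learner may apply an input and see the output, or reset $M$ to $q_0$. It may also submit a conjecture $H$ to the Teacher, who answers *yes* if $\mathscr L(H)=\mathscr L(M)$ and otherwise returns a trace in the symmetric difference.

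**Definition 2 (scheduler).** A *choice point* is a pair $c=(q,i)$ whose set $O_c$ of possible outputs has at least two elements. Other pairs are *deterministic*. A *scheduler* assigns an infinite *stream* $\sigma_c$ over $O_c$ to every choice point. The $j$th execution of $c$ outputs $\sigma_c(j)$. Resets do not rewind the streams.

The streams are unknown. They may be correlated with each other and chosen with knowledge of the algorithm, but not of its random bits.

**Definition 3 (local fairness).** A scheduler is *$k$-fair* if any $k$ consecutive entries of each $\sigma_c$ contain all of $O_c$.

Fairness is preserved when prefixes of the streams are removed. Hence a procedure that works against every $k$-fair scheduler can be run at any time.

**Definition 4 (junctions and links).** A *junction* is either the symbol $*$, standing for $q_0$, or a pair $(c,o)$ with $o\in O_c$, standing for the state entered when $c$ outputs $o$. A *link* from a junction $v$ to a choice point $c$ is an input sequence which, applied at $v$, executes deterministic pairs and then, with its last input, executes $c$. A *move* is a reset or the application of a link. A *tester* is a deterministic rule that chooses moves from earlier outputs.

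The next definition measures how hard it is to reach a choice point for someone who already knows $M$.

**Definition 5 (access cost).** Let $X$ be a set of input sequences. A list $c_1,\dots,c_r$ of choice points is *$(X,D)$-navigable* if, for each $j$, some tester started at $*$ executes $c_j$ within $D$ moves against every $k$-fair scheduler. This tester may use only resets and links from $X$ that end in $c_1,\dots,c_j$.

Given a counterexample $z$, let $X$ consist of $I$ and all factors of the input sequence of $z$. The *access cost* of $z$ is the least $D\ge1$ for which some $(X,D)$-navigable list contains every choice point executed by the longest prefix of $z$ in $\mathscr L(M)$.

The testers need not follow $z$. For example, take a cyclic protocol with $r$ stages, in which input $a$ either completes the current stage or returns one of two errors and stays there. Every counterexample has access cost at most $kr$, whereas $a^r$ has $3^r$ responses. For a deterministic machine the access cost is 1.

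We use the following known result.

**Proposition 6** (see [1, 2]). *A deterministic Mealy machine with at most $n+1$ states can be learned from output queries and at most $n$ counterexamples. If these have length at most $m$, the time is polynomial in $n$, $|I|$, and $m$. The output alphabet need not be known in advance.*

## 3. Inference of ONFSMs

### 3.1. Routing

We first show how to reach a junction while using only prescribed streams. Let $N$ be the number of choice points known to the Learner, and put
$$T(D)=64D^2(kN+1)+1 .$$

**Lemma 7.** *Let $G$ be a set of known links, $Y$ a set of known choice points, $u$ a junction of a point of $Y$, and $D\ge1$. In time polynomial in $|G|,N,k,D$ one can compute a set of "good" junctions and a deterministic rule for a "trip," which follows links of $G$ ending in $Y$ until it reaches $u$ or gives up. They have the following properties.*

*(a) Successive trips from a good junction reach $u$ within $T(D)$ moves in total, and within $T(D)$ trips, provided that nothing else executes a point of $Y$ meanwhile. Moves needed to return to the starting junction are not counted.*

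*(b) Suppose that some tester, using resets and links of $G$, gets from $*$ to $u$ within $D$ moves against every $k$-fair scheduler. Then some good junction is $*$ or belongs to an endpoint of a link of $G$ that is not in $Y$.*

*Proof.* Put $\gamma=1-1/(4D)$ and $\rho=1/(8D)$. For a function $V$ from junctions to $[0,1]$, define
$$V[c]=\frac1k\sum_{o\in O_c}V(c,o)+\Big(1-\frac{|O_c|}{k}\Big)\min_{o\in O_c}V(c,o).$$
By fairness, the values $V(c,o)$ over any $L$ consecutive entries $o$ of $\sigma_c$ sum to at least $LV[c]-k$.

Define $\Phi V(u)=1$ and, for $v\ne u$,
$$\Phi V(v)=\gamma\max\{V[c]: c\in Y,\ G\text{ has a link from }v\text{ to }c\},$$
where $\max\emptyset=0$. The map $\Phi$ is a monotone $\gamma$-contraction. Let $V^*$ be its fixed point. After $O(D\log 2D)$ iterations from zero we obtain $V$ with $V\le\Phi V$ and $V\ge V^*-\rho$.

Call $v$ good if $V(v)\ge\rho$. A trip follows a link maximizing $V[c]$, and gives up at a junction of value less than $\rho/2$.

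(a) Every move of a trip, from $v$ to $c$, satisfies
$$V[c]-V(v)\ge(1-\gamma)\rho/2=1/(64D^2).$$
Suppose that $L$ moves have been made without reaching $u$. The changes in $V$ along them sum to at least $L/(64D^2)-kN$. Each abandoned trip contributes a negative amount, and the current trip contributes at most 1. Hence $L<T(D)$. Every abandoned trip contains a move, which bounds the number of trips.

(b) Give each $c\in Y$ a stream of period $k$ that lists every output once and fills the remaining places with an output minimizing $V^*(c,\cdot)$. This stream is fair, and the $V^*$-values of any $L$ consecutive entries sum to at most $LV^*[c]+k$. Give the other points arbitrary fair streams.

Run the tester $R$ times, resetting after each arrival at $u$. This takes $L\le2RD$ moves, and the total change in $V^*$ is zero. Let $\mu$ be the largest value of $V^*$ on the junctions named in (b).

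A move from $v\neq u$ to $c\in Y$ has $V^*[c]-V^*(v)\le1-\gamma$. All such moves together therefore increase $V^*$ by at most $L/(4D)+kN$. Any other move increases it by at most $\mu$, and each of the $R$ resets from $u$ increases it by at most $\mu-1$. Thus
$$0\le R/2+kN+2RD\mu-R .$$
Letting $R\to\infty$ gives $\mu\ge1/(4D)=2\rho$. A junction attaining $\mu$ is good. □

### 3.2. The Map

The Learner maintains a *map*. It contains a set of distinct *known* choice points with their output sets, and a set $G$ of links. Some known points are *active*, and these are ordered by time of activation. The active junctions are $*$ and the junctions of active points.

Put $D_1=k(D+1)$, $D_2=2T(D_1)$, and $T=T(D_2)$, where $D$ is the bound on access cost given to the algorithm. The map provides two procedures.

- For an active junction $u$, $\mathrm{Reach}(u)$ arrives at $u$ within $D_2$ moves. It executes only points activated no later than the point of $u$. $\mathrm{Reach}(*)$ is a reset.
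- For a known point $A$, $\mathrm{Call}(A)$ runs $\mathrm{Reach}(v)$ and applies the link from $v$ by which $A$ was discovered.

The junction $v$ was active before $A$ was known. So $\mathrm{Call}(A)$ executes $A$ exactly once and executes no point activated after $A$.

In this subsection and the next, we assume that the map is correct.

**Lemma 8.** *For an active junction $u$ and a known point $A$, one can compute in polynomial time an output $s\in O_A$ and one of the following.*

*(i) A procedure that reaches $u$ within $T(D_2+1)$ moves without executing $A$.*

*(ii) A set $Y$, disjoint from the points executed by $\mathrm{Call}(A)$, and a rule for trips from $(A,s)$ that execute only points of $Y$. Each trip has at most $T$ moves. One of any $T$ consecutive trips reaches $u$, if nothing else executes a point of $Y$ meanwhile.*

*Proof.* If $u=*$, or $A$ is inactive, or $A$ was activated after the point of $u$, then $\mathrm{Reach}(u)$ gives (i). If $u=(A,s)$, the empty trip gives (ii).

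Otherwise let $Y$ consist of the points activated after $A$, up to and including the point of $u$. Apply Lemma 7 to $Y$, $u$, $D_2$, and the links used by $\mathrm{Reach}(u)$. By part (b), there is a good junction $e$ that is $*$, belongs to a point activated before $A$, or belongs to $A$. In the first two cases, alternating $\mathrm{Reach}(e)$ with trips from $e$ gives (i). In the third case $e=(A,s)$, and we have (ii). In case (i), $s$ is arbitrary. □

An *attempt*, made at junction $(A,s)$, means running the procedure in case (i), or making one trip in case (ii).

### 3.3. Identity Test

Let $x$ be an input sequence whose steps from an active junction $u$ are all deterministic, except possibly the last. Let $B$ be the state/input pair executed by the last step. We want to decide whether $B$ is the known point $A$.

For a position $p$ with $\sigma_A(p)=s$, define three numbers:

- $\alpha_p$ is the number of consecutive entries equal to $s$ that end at $p$;
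- $\beta_p$ is the number of consecutive entries different from $s$ that start at $p+1$;
- $\beta'_p$ is the same number after entry $p+1$ has been deleted.

All three are less than $k$. Put
$$\Delta_p=\binom{\alpha_p+\beta_p}{\alpha_p}-\binom{\alpha_p+\beta'_p}{\alpha_p},$$
and put $\Delta_p=0$ if $\sigma_A(p)\ne s$.

**Lemma 9.** *The average of $\Delta_p$ over any $W=4k\cdot4^k$ consecutive positions of a $k$-fair stream is at least $1/(4k)$.*

*Proof.* Consider a maximal block of $a$ entries equal to $s$, followed by exactly $b\ge1$ other entries before the next $s$. At the last position of the block,
$$\Delta_p=\binom{a+b}{a}-\binom{a+b-1}{a}=\binom{a+b-1}{a-1}.$$
At the preceding position, if $a\ge2$,
$$\Delta_p=1-\binom{a+b-1}{a-1}\le0 .$$
Elsewhere in the block $\Delta_p=0$. Thus every block contributes exactly 1, including blocks with $a=1$.

A block whose last position lies in the window contributes at least 1 to the window. Any $2k$ consecutive positions contain the end of a block, so there are at least $W/(2k)$ such blocks. At most one other block meets the window, and it contributes at least $-4^k$. The total is at least $W/(2k)-4^k=W/(4k)$. □

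A *trial* consists of three steps.

1. Choose $r$ uniformly from $\{1,\dots,W\}$ and run $\mathrm{Call}(A)$ $k+r$ times. Let $\alpha$ be the number of final consecutive outputs $s$ returned by these calls.
2. If $\alpha\geq1$, make an attempt. If it reaches $u$, toss a fair coin, and on heads apply $x$.
3. Run $\mathrm{Call}(A)$ $k$ times. Let $\beta$ be the number of outputs returned before the first $s$.

The *score* is $\binom{\alpha+\beta}{\alpha}$ on tails, the negative of this on heads, and zero if no coin was tossed. For $0<\eta<1$, the identity test performs
$$R=\big\lceil2^{15}\,16^k k^4T^2\ln(2/\eta)\big\rceil$$
trials. It answers "$B=A$" if the total score is at least $R/(64k^2T)$.

**Proposition 10.** *Against every $k$-fair scheduler, the test errs with probability at most $\eta$. It uses $64^k\,\mathrm{poly}(k,N,D,\log(2/\eta))$ moves and applications of $x$.*

*Proof.* The cost is immediate, and every score has absolute value at most $4^k$.

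Suppose that $B\ne A$. Applying $x$ does not consume an entry of $\sigma_A$, so $\alpha$ and $\beta$ do not depend on the coin of their trial. The scores are martingale differences. By Azuma's inequality, the threshold is reached with probability at most $\eta$.

Suppose that $B=A$. Call a trial *open* if an attempt made in it would succeed. In case (i) of Lemma 8, every trial is open. In case (ii), openness is determined by the positions of the streams of $Y$, which step 1 does not change. In either case it is determined before $r$ is drawn.

In an open trial, the last position read in step 1 is uniform in a window of length $W$, and heads deletes the following entry. By Lemma 9, the conditional expectation of the score is at least $1/(8k)$. In any other trial the score is zero.

By fairness, each trial makes an attempt with conditional probability at least $1/k$. So there are at least $R/(2k)$ attempts, except with probability $e^{-R/(8k^2)}\le\eta/2$. Only trips execute points of $Y$, so one of every $T$ consecutive attempts succeeds. Hence at least $R/(4kT)$ trials are open, and the conditional expectations sum to at least $R/(32k^2T)$.

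The centered scores are bounded by $2\cdot4^k$. By Azuma's inequality, their sum is at most $-R/(64k^2T)$ with probability at most $\eta/2$. □

### 3.4. The Algorithm

For a junction $u$, define a deterministic Mealy machine $M_u$ with at most $n+1$ states. It starts in the state of $u$ and copies the deterministic transitions of $M$. At a choice point it outputs the *name* of that point and enters a sink, which outputs $\bot$ forever.

If $u$ is active, an output query to $M_u$ is answered one prefix $x$ at a time, until a name appears. Run the identity test for $x$ against every known point, and return the point that matches, if there is one.

If none matches, run $\mathrm{Reach}(u)$ followed by $x$ a total of $k$ times. The last step of $x$ is either deterministic or a choice point that nothing else executes during these runs. All of its outputs are therefore seen. If there is only one, return it. Otherwise give the point a new name and record its output set, together with $u$ and $x$ for use by Call.

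The procedure *Explore* works with a set $X$ of input sequences. It repeats the following steps until no point is activated.

1. For every active $u$ and every $x\in X$, query $M_u$ on $x$. If $x$ is a link from $u$, add it to $G$.
2. For each known inactive $c$ and each $o\in O_c$, apply Lemma 7 to $G$, the target $(c,o)$, the bound $D_1$, and the set $Y$ consisting of $c$ and the active points. Activate one point $c$ for which $*$ is good for every $o$, if there is such a point.

For a newly activated $c$, $\mathrm{Reach}(c,o)$ alternates resets with trips from $*$. By Lemma 7(a), it has the properties required in Section 3.2.

For each active $u$, a copy of the algorithm of Proposition 6 produces a conjecture $H_u$ for $M_u$. We join these into an ONFSM $H$ that starts in the initial state of $H_*$.

- Transitions with an output in $O$ are kept.
- A transition that outputs a name $c$ is replaced by one transition for each $o\in O_c$. It leads to the initial state of $H_{(c,o)}$ if $c$ is active, and to a default state otherwise.
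- Transitions with output $\bot$, and all transitions of the default state, lead to the default state with a fixed output from $O$.

```
input: I, O, fairness bound k, access bound D, error bound ε
(1) X := I; let * be the only active junction; Explore;
(2) repeat
(3)   for every active u, start or resume the learner for M_u
      until it holds a conjecture H_u;
(4)   join the H_u into H and submit H to the Teacher;
(5)   if the Teacher returns a counterexample z then
(6)     add all factors of the input sequence of z to X; Explore;
(7)     if line 6 activated no point then
(8)       find an active u and a suffix x of the input sequence of z
          on which M_u and H_u differ; give x to the learner for M_u;
(9) until the Teacher replies yes; return H.
```

Algorithm 1: The algorithm $L^*_F$. Its $t$th identity test uses $\eta=\varepsilon/(2t^2)$.

### 3.5. Correctness and Complexity

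**Theorem 11.** *Let $M$ be any ONFSM with $n$ states, run by any $k$-fair scheduler. Suppose that the counterexamples have length at most $m$ and access cost at most $D$. With probability at least $1-\varepsilon$, $L^*_F$ returns an ONFSM $H$ with $\mathscr L(H)=\mathscr L(M)$, after $O(n^2|I||O|)$ equivalence queries and in time*
$$64^k\cdot\mathrm{poly}\big(n,|I|,|O|,k,m,D,\log(2/\varepsilon)\big).$$
*The time includes every input and reset applied to $M$.*

*Proof.* As long as the identity tests are correct, so are the map and the answers to output queries. By Proposition 10, the probability that some test is the first to err is at most $\sum_t\varepsilon/(2t^2)<\varepsilon$. Assume that none errs.

We first show that, when Explore ends, all points of every $(X,D)$-navigable list $c_1,\dots,c_r$ are active. Suppose that $c_1,\dots,c_{j-1}$ are active. Then $G$ contains every link used by the tester for $c_j$ up to its first execution of $c_j$. In particular, $c_j$ is known.

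Run this tester at most $k$ times, resetting after each execution of $c_j$. By fairness, this reaches any prescribed junction $(c_j,o)$ within $D_1$ moves. Links ending outside the set $Y$ of Explore play no part in the computation of Lemma 7 and may be discarded. Part (b) then shows that $*$ is good. Hence $c_j$ cannot remain inactive.

Next we show that line 8 always succeeds. By the preceding argument, every choice point executed by the longest prefix of $z$ in $\mathscr L(M)$ is active after line 6. If line 8 is reached, these points were already active when $H$ was built.

Follow $z$ in both machines, starting from $u=*$. Suppose that $M$ is at junction $u$, that $H$ is in the initial state of $H_u$, and that $M_u$ and $H_u$ agree on the remaining input $x$. Then $M$ and $H$ allow the same single output at each step before the first choice point $c$, and allow the same set $O_c$ there.

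If $z$ ended or used a disallowed output by that step, it would belong to both languages or to neither. So $z$ continues through an active junction $(c,o)$, and we are in the same situation with a shorter remainder. This cannot go on forever. Hence some $M_u$ and $H_u$ differ on a suffix, and output queries find it.

Every counterexample therefore activates a point or supplies a counterexample to one of the deterministic learners. There are at most $n|I|$ points and $1+n|I||O|$ junctions. By Proposition 6, the number of equivalence queries is at most
$$1+n|I|+n(1+n|I||O|).$$

Each round adds at most $m^2$ sequences to $X$, and each run of Explore makes at most $n|I|+1$ passes. The total length of all output queries is therefore polynomial. Each of their symbols requires at most $n|I|$ identity tests and $k$ further runs. Proposition 10 gives the time bound. □

**Corollary 12.** *Suppose that every state/input pair of $M$ is a choice point and that the reachable pairs form an $(I,D)$-navigable list. Then $\mathscr L(M)$ can be identified within the same bound, with no Teacher and no bound on $n$.*

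*Proof.* The links are exactly the single inputs. The first run of Explore activates every reachable pair and finds all links. The resulting machine, whose states are the junctions, is equivalent to $M$. □

*Remark 13.* In Theorem 11, neither $k$ nor $D$ has to be known. For $b=2,4,8,\dots$, run a fresh copy of $L^*_F$ for $b$ steps with each pair of guesses $k'\le\log_2b$ and $D'\le b$. Stop when the Teacher says *yes*. Earlier copies only remove prefixes of the streams, so the theorem applies to the copy with the correct guesses. The time remains $2^{O(k)}$ times a polynomial.

### 3.6. Optimization

Many arbiters guarantee more than fairness.

**Definition 14.** Let $0\le\theta<1$. A $k$-fair scheduler is *$\theta$-balanced* if there are shares $p_{c,o}$ such that, in any $L$ consecutive entries of $\sigma_c$, the number of occurrences of $o$ is within $kL^\theta$ of $p_{c,o}L$.

Round robin and weighted round robin are $0$-balanced for a suitable $k$. So is an arbiter that repeatedly empties a fixed bag of outputs in an arbitrary order.

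**Theorem 15.** *For each fixed $\theta<1/2$, Theorem 11 holds for $\theta$-balanced schedulers without the factor $64^k$, after a change of the identity test. The shares need not be known.*

*Proof.* Take $s$ from Lemma 8, and put
$$R=\big\lceil(18k^2(kT+1))^{2/(1-2\theta)}\big\rceil,\qquad L=R(kT+1).$$

Run $\mathrm{Call}(A)$ repeatedly, making an attempt whenever it returns $s$. On each arrival at $u$, toss a fair coin. On heads apply $x$. On tails run one extra $\mathrm{Call}(A)$, which is not followed by an attempt. Stop after $R$ arrivals. This consumes at most $L$ entries of $\sigma_A$.

Suppose that the calls returned $h$ outputs, of which $h_s$ equal $s$. Make $L$ further calls, and let $\hat p$ be the frequency of $s$ among them. Answer "$B=A$" if
$$|h_s-\hat ph|>2kL^\theta .$$

Write $p=p_{A,s}$. Then $|\hat p-p|h\le kL^\theta$. If $B\ne A$, the $h$ outputs are consecutive entries of $\sigma_A$. So $|h_s-ph|\le kL^\theta$, and the answer is never "$B=A$."

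If $B=A$, heads and tails both consume exactly one entry of $\sigma_A$, and in case (ii) neither touches $Y$. The $R$ entries $y_1,\dots,y_R$ consumed just after the tosses are therefore independent of the coins. A uniformly random subset of them is missing from the calls.

Let $Z$ be the sum of $\mathbf 1[y_j=s]-p$ over the missing entries. Then $|h_s-\hat ph|\ge|Z|-2kL^\theta$. Fairness gives $1/k\le p\le1-1/k$, so each term has absolute value at least $1/k$.

Erdős [16] proved that a uniformly random subset sum of $R$ reals of absolute value at least $a$ falls in a given half-open interval of length $a$ with probability at most $2^{-R}\binom{R}{\lfloor R/2\rfloor}\le R^{-1/2}$. Hence
$$\Pr\big[|Z|\le4kL^\theta\big]\le9k^2L^\theta R^{-1/2}\le1/2 .$$
Repeat the experiment $\lceil\log_2(1/\eta)\rceil$ times, and answer "$B=A$" if any repetition does. This test has polynomial cost and error at most $\eta$. □

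### 3.7. Example

Let $M$ have one state, one input $a$, and outputs $0$ and $1$, with stream $0101\cdots$. Repeating the query $aa$ always returns $01$, so complete testing fails for every number of repetitions. The scheduler is nevertheless 2-fair.

Let $A$ be the only choice point, $u=(A,0)$, and $x=a$. The step from $u$ appears deterministic, since it always outputs 1. In the test of Section 3.3, however, tails scores $\binom21=2$ and heads scores $-\binom11=-1$. The positive drift identifies this step with $A$. The Learner concludes correctly that $00$ is a possible response, although this scheduler never produces it.

## 4. Lower Bounds

A *program* of length $\ell$ is a sequence of maps $g_1,\dots,g_\ell:\{1,\dots,5\}\times\{0,1\}\to\{1,\dots,5\}$. It accepts $w\in\{0,1\}^\ell$ if reading $w$ takes state 1 to state 1.

Kearns and Valiant [17] proved that polynomial-time PAC learning of Boolean formulas, with any polynomially evaluable hypotheses, implies probabilistic polynomial-time inversion of RSA. By Barrington's theorem [18], a formula is computed by a program of polynomial length that reads concatenated copies of its input. The same implication therefore holds for programs.

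**Theorem 16.** *Unless RSA can be inverted in probabilistic polynomial time, no Learner with success probability $9/10$ has either of the following guarantees.*

*(i) Time $2^{o(k)}\mathrm{poly}(n,|I|,|O|,m,D)$ against all $k$-fair, $\frac12$-balanced schedulers.*

*(ii) Time $\mathrm{poly}(n,|I|,|O|,m,D)$ against adversaries that may inspect the current run, but show all outputs of a choice point in any 6 consecutive executions of it.*

*Proof.* For each program $P$ we construct a machine $M_P$ and traces $z(w)$, computable without $P$, such that $P$ accepts $w$ if and only if $z(w)\in\mathscr L(M_P)$. The supposed Learner will have a polynomial time bound $R$. We show that its experiments can be simulated without knowing $P$, up to total variation distance $o(1)$.

This suffices, by the usual argument [1]. To learn $P$ with error $\xi$, test each conjecture $H$ on $\lceil\xi^{-1}\ln(10R)\rceil$ labelled examples, using the prediction "$z(w)\in\mathscr L(H)$." Return a misclassified $z(w)$ as a counterexample, or output $H$ if there is none. The output has error at most $\xi$ with probability at least $4/5-o(1)$, and this confidence can be amplified.

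In both constructions, unspecified state/input pairs output 0 and enter a sink.

(i) The states are $q_0$, the sink, and pairs $(t,p)$ with $0\le t\le\ell+k$ and $1\le p\le5$. For each pair there is an input that jumps from $q_0$ to it and may output either bit. A further input $a$ acts as follows.

- For $t<\ell$, it outputs either bit $b$ and leads to $(t+1,g_{t+1}(p,b))$.
- For $\ell\le t<\ell+k$, it outputs 1 and leads to $(t+1,p)$, or outputs 0 and enters the sink.
- For $t=\ell+k$, it outputs 1 if $p=1$ and 0 otherwise, and enters the sink.

The trace $z(w)$ jumps to $(0,1)$ with output 0 and continues under input $a$ with outputs $w1^{k+1}$. The jumps give $D=2$, and $n,|I|,m=O(\ell+k)$.

The time bound is thus $2^{o(k)}(\ell+k)^c$ for a constant $c\ge1$. Take $k=\lceil4c\log_2\ell\rceil$. For large $\ell$, the time is at most $R=\lceil2^{k/2}\rceil$, which is polynomial in $\ell$.

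Let the first $R$ entries of every stream be independent fair bits. Call the outcome bad if some such prefix contains $k$ equal consecutive bits, or a window of length $L$ whose number of ones differs from $L/2$ by more than $(k-1)\sqrt L$. By Hoeffding's inequality, this has probability at most
$$O(\ell+k)\big(R\,2^{1-k}+2R^2e^{-2(k-1)^2}\big)=o(1).$$
If the outcome is not bad, continue each stream by alternation from its last bit. Otherwise use alternating streams throughout. The scheduler is always $k$-fair and $\frac12$-balanced.

The simulator answers every choice with a fresh fair bit. It always knows $t$, and it knows $p$ after a jump to a layer $t\ge\ell$. It needs $P$ only if a run from an earlier layer survives the last $k$ choices. This has probability at most $R2^{-k}=o(1)$.

(ii) The states are the sink, pairs $(t,p)$ with $0\le t\le\ell$, and triples $(t,p,b)$ with $b\in\{0,1\}$. The initial state is $(\ell,1)$.

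- At $(t,p)$, input $a$ outputs a bit $b$ and leads to $(t,p,b)$, or outputs 2 and leads to $(t,1)$.
- At $(t,p,b)$, input *up* outputs either bit. It leads to $(t,p+1)$ if $p<5$, to $(t-1,1)$ if $p=5$ and $t>0$, and to the sink otherwise.
- At $(t,p,b)$ with $t<\ell$, input *down* outputs either bit and leads to $(t+1,g_{t+1}(p,b))$.
- At $(\ell,p,b)$, input *down* outputs 1 if $p=1$ and 0 otherwise, and enters the sink.

The trace $z(w)$ climbs to $(0,1)$ with outputs 0. It then performs $a/w_t$, *down*$/0$ for $t=1,\dots,\ell$, and ends with $a/0$, *down*$/1$.

Under 6-fairness, each state of a layer is passed at least once in every six executions of $a$ there. A layer can therefore be climbed in a constant number of moves. Listing the choice points in climbing order gives $D=O(\ell)$.

Call an execution of $a$ *hidden* if it immediately follows *down* within a run. The adversary answers 2 at hidden executions of choice points. At the other executions of each choice point, it cycles through the outputs.

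Between two hidden executions in layer $t$, the Learner must climb to layer $t-1$. This executes $a$ in all five states of layer $t$ without being hidden. So no choice point has two consecutive hidden executions. Any six executions include three consecutive steps of its cycle, and the adversary is 6-fair.

The state depends on $P$ only immediately after *down*. The next step then leads to a known state with a known output. Hence the simulation is exact. □

## 5. Discussion and Conclusions

Exact learning of ONFSMs does not require the black box to show every response to a query. When each choice point has its own stream, one-step fairness is enough, and exponentially many responses are no obstacle. Under the RSA assumption, the price of the fairness bound is $2^{\Theta(k)}$. It becomes polynomial when the streams are balanced with any exponent below that of independent coin tosses.

The results have limits. The time depends on the access cost, which is exponential for machines that hide choice points behind long sequences of outputs that cannot be retried. The adversary must fix the streams in advance, and Theorem 16(ii) shows that this requirement cannot simply be dropped. When complete testing already holds with a moderate number of repetitions, the algorithm of [4] is cheaper. We have not optimized the base 64 or the polynomial factors, and we have not implemented the algorithm.

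Two questions remain open. The first is whether the deletion test extends to machines that are not observable, where a trace no longer determines which stream is being read. The second is whether resets can be avoided.
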